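# Limits of Observed-Data Regression for Causal Decomposition Analysis without Bridging Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal decomposition analysis (CDA) asks how an outcome disparity would change if a point of intervention were allocated fairly. The bridging estimators of Jackson, Chang, Meche and Nguyen (2026) replace density models with regressions fitted to an artificial sample. We ask whether a better choice of regressions could remove the artificial sample too. We take the point of intervention and a non-allowable confounder to be continuous scalars, with conditional densities bounded above and below. An analyst may fit $K$ regressions of bounded pseudo-outcomes on subsets of the recorded variables. Each is chosen deterministically from the earlier fits and is guaranteed only to have root mean squared error at most $\varepsilon$. We prove that the worst-case error for the counterfactual mean is at least a constant times $\{K^2+K\log(1/\varepsilon)\}^{-1/2}$, even if the outcome regression is known and an independent sample of any size is available afterwards. This rate is attained up to a logarithmic factor when $K$ lies between a multiple of $\log\log(1/\varepsilon)$ and $\varepsilon^{-1/12}$. In contrast, four equally accurate regressions with a bridge, together with $n$ observations, give error of order $\varepsilon^2+n^{-1/2}$. We also show that no finite sequence of exact regressions of this kind can always determine whether the intervention narrows or widens the disparity, even under a known main-effects logistic outcome model.

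## 1 Introduction

Causal decomposition analysis (CDA) compares the outcome disparity between two social groups with the disparity that would remain if a modifiable factor, the point of intervention, were allocated in the same way in both. In the formulation of Jackson (2021), that allocation may depend on covariates judged allowable but not on the other confounders. The intervention thus makes two variables conditionally independent although they may be dependent in both observed groups. Averaging over this unobserved distribution is the main difficulty in estimation.

Jackson et al. (2026) handle it by bridging. They copy one group's records, overwrite one variable with independent draws, and fit a few regressions and odds models with the help of this artificial sample. No density model is needed. For many other causal estimands, sequential regression and Bayes' rule achieve the same thing on the observed data alone. We study how close such methods can come in CDA.

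### 1.1 Contributions & Related Literature

Our main result concerns all procedures built from $K$ observed-data regressions, chosen adaptively but deterministically, whose only guarantee is an $L^2$ error of at most $\varepsilon$. For two continuous scalar variables with bounded densities, Theorem 1 gives a lower bound of order $\{K^2+K\log(1/\varepsilon)\}^{-1/2}$. It also gives a matching upper bound, up to a logarithm, over a wide range of $K$. Theorem 2 shows that the estimand has no finite representation by such regressions, even when they are exact.

The same obstacle is familiar in mediation analysis. The estimator of Díaz et al. (2021) allows the mediator or the intermediate confounder to be continuous, but not both. Rudolph et al. (2022) handle both by classification in a duplicated dataset, and Liu et al. (2024) use a permuted copy of the confounder. These papers, like Jackson et al. (2026), show that artificial data suffice. We know of no published lower bound for doing without them.

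Our framework extends the structure-agnostic model of Balakrishnan et al. (2023), in which only the errors of fitted nuisance functions are controlled. Sharp results in that model (Jin and Syrgkanis, 2025) and its refinements (Gu et al., 2026) fix the nuisance functions in advance, so they cannot exclude a better parameterization. Here the analyst chooses them, as in the statistical query model of Kearns (1998), except that each query returns a function.

Gopalan et al. (2025) study the mean of a bounded function under a product of two distributions held by different parties. They show that the worst-case communication cost is essentially linear in the inverse error, which parallels our $1/K$ rate. Their lower bounds count bits and do not apply to function-valued answers.

### 1.2 Motivating Example & Notation

Let $G=1$ mark a disadvantaged group of patients and $G=0$ an advantaged group. Let $Y\in\{0,1\}$ indicate uncontrolled hypertension. The point of intervention $Z\in[0,1]$ is a medication dose, and the non-allowable confounder $N\in[0,1]$ is an index of neighborhood deprivation. The vector $A=(A_z,A_y)$ collects the intervention-allowable and outcome-allowable covariates. We observe $O=(G,A,N,Z,Y)$.

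We write $v$ for a value of $N$, and $\mathrm P_g,\mathrm E_g$ for conditioning on $G=g$. Let $p_g(z,v\mid a)$ be the conditional density of $(Z,N)$ in group $g$. The model $\mathcal P$ contains all laws with
$$
\tfrac14\le \mathrm P(G=1\mid A)\le\tfrac34,\qquad \tfrac12\le p_g(z,v\mid a)\le2 .
$$
The law of $A$ and the outcome regression $\mu_1(Z,N,A)=\mathrm E_1[Y\mid Z,N,A]$ are unrestricted.

Following Jackson et al. (2026), the critical densities are $\lambda_0^Z$, the density of $Z$ given $A$ in group 0, and $\lambda_1^N$, that of $N$ given $A$ in group 1. As in their application, the standard population is $G=1$. The group means in the observation arm are $\theta_g=\mathrm E_1[\mathrm E_g[Y\mid A_y]]$. Under their identifying assumptions, the mean of group 1 in the intervention arm is
$$
\theta_1^*=\mathrm E_1\Big[\iint\mu_1(z,v,A)\,\lambda_0^Z(z\mid A)\,\lambda_1^N(v\mid A)\,dz\,dv\Big].
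$$
Throughout, $c$ and $C$ denote positive absolute constants.

### 1.3 Outline of the Paper

Section 2 defines the procedures and gives the benchmark set by bridging. Sections 3 and 4 state the results for approximate and exact regressions. Section 5 discusses their scope. All proofs are in the Supplement.

## 2 Observed-Data versus Bridged Regression

### 2.1 Observed-Data Regression

**Definition 2.1 (Regression task).** A task is a pair $(f,S)$, where $f$ is a measurable function of $O$ with $|f|\le1$ and $S$ is a subset of the recorded variables. A function $r(O_S)$ is an *$\varepsilon$-accurate answer* under $\mathrm P$ if
$$
\big\|r-\mathrm E[f(O)\mid O_S]\big\|_{L^2(\mathrm P)}\le\varepsilon .
$$

Including $G$ in $S$ gives group-specific regressions. Taking $f=G$ gives odds of group membership, and taking $S$ empty gives means. A weighted conditional mean is a ratio of two tasks.

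**Definition 2.2 ($K$-step plan).** A plan selects $K$ tasks in turn, each by a deterministic rule applied to the earlier answers. It then computes an estimate $\hat\theta$ in any way, possibly randomized, from the answers and $n$ independent observations of $O$.

A plan may evaluate earlier answers anywhere, integrate them, and use the results in later pseudo-outcomes. Its accuracy is measured by the minimax risk
$$
R(K,\varepsilon,n)=\inf_{\text{plans}}\ \sup_{\mathrm P\in\mathcal P}\ \sup_{\text{answers}}\ \mathrm E\big|\hat\theta-\theta_1^*\big| .
$$
The inner supremum is over sequences in which every answer is $\varepsilon$-accurate for the task selected at that step.

### 2.2 Bridged Regression

The *bridged law* is the law of $O$ after $N$ is replaced, in group 0, by an independent uniform draw. This is the N-bridging construction of Jackson et al. (2026).

**Proposition 1 (Benchmark).** *Let $\mathrm P\in\mathcal P$ and $n\ge1$. Four tasks answered with accuracy $\varepsilon$ under the bridged law, together with $n$ observations, give an estimator with $\mathrm E|\hat\theta-\theta_1^*|\le C(\varepsilon^2+n^{-1/2})$.*

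The estimator is the augmented-weighting counterpart of their N-Bridge-SWR estimator, and the calculation is standard.

### 2.3 Prelude to the Bounds

One might expect $K$ regressions to reveal only $K$ moments of a critical density. This is false, because a plan can regress in both directions. Suppose briefly that $A$ is constant and $Z,N$ take values in $\{1,\dots,L\}$ with positive joint probabilities. Regressing $\mathbf 1(Z=N)$ on $N$, and then on $Z$, gives for every $j$
$$
\frac{\mathrm P(Z=j\mid N=j)}{\mathrm P(N=j\mid Z=j)}=\frac{\mathrm P(Z=j)}{\mathrm P(N=j)} .
$$
Two more regressions, of $\mathbf 1(Z=N+1)$, then determine both marginal distributions however large $L$ is. This uses the classical recovery of marginals from conditionals (Besag, 1974). A lower bound must allow for every device of this kind.

## 3 Bounds for Approximate Regressions

**Theorem 1 (Minimax rate without a bridge).** *Let $K\ge1$, $0<\varepsilon\le1/2$ and $n\ge0$, and put $k_*=K^2+K\log(1/\varepsilon)$.*

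*(a) We have*
$$
R(K,\varepsilon,n)\ge\frac{c}{\sqrt{k_*}} .
$$
*This remains true if the plan is told $\mu_1$ and the law of $(G,A)$.*

*(b) If $C\log\log(1/\varepsilon)\le K\le\varepsilon^{-1/12}$, then*
$$
R(K,\varepsilon,n)\le\frac{C\log k_*}{\sqrt{k_*}} .
$$

Suppose the regressions converge at a rate $\varepsilon=n^{-\gamma}$ for some fixed $\gamma>0$. Any fixed number of them leaves a worst-case error of order at least $(\log n)^{-1/2}$. A root-$n$ guarantee requires at least order $\sqrt n$ of them. With a bridge, four suffice once $\gamma\ge1/4$.

An independent artificial variable with only $m$ levels does not remove the obstacle. A task that conditions on it splits into $m$ observed-data tasks. In any other task it can be averaged out of the pseudo-outcome. Part (a) therefore applies with $mK$ in place of $K$.

The proof of (a) explains the two terms in $k_*$. For each $z$, we write the distribution of $N$ as a mixture of small discrete distributions that approximately reproduce the requested regressions on $Z$. Each is supported on $O(K)$ points from a random list of length $O(\varepsilon^{-2})$. Reweighting the components changes the distribution of $Z$ while preserving those regressions. Preserving the regressions on $N$ imposes $O(K^2)$ linear constraints per support, and naming a support takes $O(K\log(1/\varepsilon))$ bits. The proof of (b) gives one plan that exploits each term.

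## 4 An Example for Exact Regressions

Theorem 1(a) uses an irregular outcome regression and says nothing at $\varepsilon=0$. The next result needs neither irregularity of $\mu_1$ nor estimation error.

**Theorem 2 (No finite regression formula).** *Let $A$ be constant and $\mu_1(z,v)=\operatorname{expit}(z+v-1)$. For every $K$ and every $K$-step plan, there are laws $\mathrm P^-,\mathrm P^+\in\mathcal P$ with this outcome regression under which the plan receives identical exact answers. Both laws have $\theta_1=1/2$ and $\theta_0=1/4$, and*
$$
\theta_1^*(\mathrm P^-)<\tfrac12<\theta_1^*(\mathrm P^+).
$$

The intervention narrows the disparity under one law and widens it under the other. The theorem concerns the answers only, since a large enough sample would distinguish the two laws. It shows that the sequential expectations of Jackson et al. (2026), which involve an artificial group, cannot be rewritten using finitely many tasks on the observed groups.

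## 5 Conclusion

When $Z$ and $N$ are both continuous, a different choice of observed-data regressions cannot replace the artificial sample. Accuracy of the bridged regressions is a separate assumption, and accuracy of the observed-data regressions does not supply it. This supports checking the bridged models directly.

The lower bounds do not cover tasks selected at random or from the final sample. Nor do they cover guarantees assumed directly for densities, or for conditional means given a coarsening of the variables. Splines and other transformations used to approximate $\mathrm E[f\mid O_S]$ are covered. The rate in Theorem 1 is a worst case over bounded outcome regressions, and smoothness may improve it. The plans in part (b) request irregular regressions and serve only to show that the lower bound is nearly sharp. The remaining logarithmic gap is open.

## A Supplemental Material

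### A.1 Commonly Used Definitions

Integrals are over $[0,1]$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to Lebesgue measure. *Clipping* an estimate to an interval that contains its target never increases its error.

Both lower bounds start from a baseline law $\mathrm P^\circ$. Under it, one coordinate of $A_z$ is uniform on $\{1,\dots,\Lambda\}$ and the other allowables are constant, so we identify $A$ with that coordinate. The variables $G,A,Z,N$ are independent and uniform. The outcome has conditional mean $1/4$ in group 0 and $\mu_1(Z,N)\in[1/4,3/4]$ in group 1.

Let $u(z,v,a)$ satisfy $|u|\le1/2$ and $\iint u\,dz\,dv=0$ for each $a$. Define $d\mathrm P^u=(1+u)\,d\mathrm P^\circ$. Then $\mathrm P^u\in\mathcal P$, both groups have $p_g=1+u$, and the outcome regressions and the law of $(G,A)$ are unchanged.

For a task $(f,S)$, let $r=\mathrm E^\circ[f\mid O_S]$ be its *baseline answer*, and put $e=f-r$. Bayes' rule gives
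$$
\mathrm E^u[e\mid O_S]=\frac{\mathrm E^\circ[eu\mid O_S]}{\mathrm E^\circ[1+u\mid O_S]},
$$
and hence
$$
\big\|r-\mathrm E^u[f\mid O_S]\big\|_{L^2(\mathrm P^u)}^2\le2\,\mathrm E^\circ\big[\mathrm E^\circ[eu\mid O_S]^2\big].\tag{1}
$$

**Definition A.1 (Hidden perturbation).** A *test family of size $d$* consists of functions $F_1,\dots,F_d,H_1,\dots,H_d:[0,1]^2\to[-1,1]$ with $\int F_i\,dv=0$ for all $z$ and $\int H_i\,dz=0$ for all $v$. We also write $H_0=1$. A bounded function $u(z,v)$ is *$\delta$-hidden* if $\iint u=0$ and
$$
\Big\|\int F_iu\,dv\Big\|_2\le\delta,\qquad\Big\|\int H_iu\,dz\Big\|_2\le\delta\qquad(1\le i\le d).
$$

**Lemma A.1.** *Given at most $K$ tasks with $A\in S$, there is for each $a$ a test family of size $4K$ with the following property. If $|u|\le1/2$ and each $u(\cdot,\cdot,a)$ is $\delta$-hidden, then all baseline answers are $64\delta$-accurate under $\mathrm P^u$.*

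*Proof.* Fix $a$ and a task. Let $W$ be the part of $(G,Y)$ contained in $S$. It takes at most four values $w$, each with baseline probability at least $1/8$ given $(Z,N,A)$. Put
$$
e_w(z,v)=\mathrm E^\circ[e\,\mathbf 1(W=w)\mid Z=z,N=v,A=a],
$$
so that $|e_w|\le2$. There are four cases.

- If $Z,N\in S$, then $\mathrm E^\circ[eu\mid O_S]=u\,\mathrm E^\circ[e\mid O_S]=0$.
- If $Z\in S$ and $N\notin S$, then $\int e_w\,dv=0$ and $\mathrm E^\circ[eu\mid O_S]=\int e_wu\,dv\,/\,\mathrm P^\circ(w\mid z)$. Include $e_w/4$ among the $F_i$.
- If $N\in S$ and $Z\notin S$, argue symmetrically and include $e_w/4$ among the $H_i$.
- If neither is in $S$, then $\iint e_w=0$ and $\mathrm E^\circ[eu\mid O_S]=\iint e_wu\,/\,\mathrm P^\circ(w)$. With $\bar e_w=\int e_w\,dv$, include $(e_w-\bar e_w)/4$ among the $F_i$ and $\bar e_w/4$ among the $H_i$.

Modify these functions on null sets if needed, and pad the family with zeros. Every numerator above has norm at most $8\delta$. The right side of (1) is therefore at most $2\cdot4\cdot8\cdot(8\delta)^2=(64\delta)^2$. ∎

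### A.2 Proof of Proposition 1

Work under the bridged law. Regress $Y$ on $(G,Z,N,A)$, and let $\hat\mu$ be the answer at $G=1$. Regress $\hat\mu$ on $(G,N,A)$, and let $\hat\nu$ be the answer at $G=0$. Clip both to $[0,1]$. The target of $\hat\nu$ is $\bar\nu=\int\hat\mu\lambda_0^Z\,dz$.

Next regress $G$ on $(N,A)$ and on $(Z,N,A)$. The corresponding true odds of $G=1$ are
$$
o=\operatorname{odds}(G=1\mid A)\,\lambda_1^N,\qquad o'=\operatorname{odds}(G=1\mid A)\,p_1/\lambda_0^Z .
$$
Both lie in $[1/12,12]$. Clipping the fitted probabilities to $[1/13,12/13]$ gives bounded estimates of $o$ and of $\omega=o/o'=\lambda_0^Z\lambda_1^N/p_1$, with $L^2$ errors at most $C\varepsilon$. Set
$$
\xi=G\{\hat\nu+\hat\omega(Y-\hat\mu)\}+(1-G)\,\hat o\,(\hat\mu-\hat\nu).
$$
We have $\mathrm E[G\omega(\mu_1-\hat\mu)]=\mathrm E[G(\theta_1^*-\bar\nu)]$ and $\mathrm E[(1-G)o(\bar\nu-\hat\nu)]=\mathrm E[G(\bar\nu-\hat\nu)]$. Therefore
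$$
\mathrm E\xi-\theta_1^*\,\mathrm EG=\mathrm E[G(\hat\omega-\omega)(\mu_1-\hat\mu)]+\mathrm E[(1-G)(\hat o-o)(\bar\nu-\hat\nu)].
$$
This is $O(\varepsilon^2)$ by Cauchy–Schwarz. Let $\mathrm P_n$ average over the $n$ bridged observations. Since $\xi$ is bounded and $\mathrm EG\ge1/4$, the estimator $\mathrm P_n[\xi]/\max\{\mathrm P_n[G],1/4\}$ has the stated risk. ∎

### A.3 Proof of the Lower Bound in Theorem 1

Let $x_l(z)\in\{-1,1\}$ encode the $l$th binary digit of $z$. Under Lebesgue measure, $x=(x_1,\dots,x_k)$ is uniform on $\{-1,1\}^k$. We use two standard facts, with $\operatorname{sgn}0=1$.

- For $k\ge D$, a subspace of $\mathbb R^k$ of dimension at most $D$ produces at most $(ek/D)^D$ sign vectors (Devroye et al., 1996, Chapter 13).
- For $\Sigma\subseteq\{-1,1\}^k$, $\mathrm E\max_{s\in\Sigma}x\cdot s\le\sqrt{2k\log|\Sigma|}$ (Boucheron et al., 2013, Section 2.5).

The next lemma is the main step. Reducing a random point set to a small one with the same moments is a known use of Carathéodory's theorem (see Hayakawa, 2021). Here we keep the whole mixture of such reductions and perturb its weights.

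**Lemma A.2.** *Fix a test family of size $d\ge1$. Let $0<\delta\le1/2$ and $k\ge C_0\{d^2+d\log(1/\delta)\}$, where $C_0$ is a large absolute constant. There are $\delta$-hidden functions $u_1,\dots,u_k$ with $|u_l|\le1$, $\int u_l\,dz=0$, and*
$$
\frac1k\sum_{l=1}^k\iint u_l(z,v)\,x_l(z)\,dz\,dv\ge\frac{63}{64}.
$$

*Proof.* **Step 1: discretization.** Replace each test function by its cell averages on a dyadic grid. Take the mesh to be at most $2^{-k}$, and small enough that each function changes by at most $\delta/2$ in $L^2$. The bounds and centering are preserved. Since we require $|u_l|\le1$, it suffices to make $u_l$ $(\delta/2)$-hidden for the new family. We may now treat $z$ and $v$ as uniform on a finite set.

**Step 2: a mixture with small supports.** Let $L=\lceil4/\delta^2\rceil$, and draw $\mathbf v=(v_1,\dots,v_L)$ independently and uniformly. Dependence on $\mathbf v$ is suppressed below. Write $F=(F_1,\dots,F_d)$ and $\bar F(z)=L^{-1}\sum_jF(z,v_j)$. The polytope
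$$
\Big\{\gamma\in\mathbb R^L:\ \gamma\ge0,\ \sum_j\gamma_j=1,\ \sum_j\gamma_jF(z,v_j)=\bar F(z)\Big\}
$$
contains the uniform vector. Because it is defined by $d+1$ equations, each vertex has a support $t$ of size at most $d+1$ and is determined by that support. Call this vertex $\gamma^t(z)$. Writing the uniform vector as a convex combination of vertices gives probabilities $\rho_t(z)$ with
$$
\sum_t\rho_t(z)\gamma_j^t(z)=1/L\qquad\text{for all }j.\tag{2}
$$
Here $t$ ranges over the nonempty subsets of $\{1,\dots,L\}$ of size at most $d+1$. There are at most $L^{d+1}$ of them. Set $\rho_t(z)=0$ and $\gamma^t(z)=0$ when $t$ is not the support of a vertex.

**Step 3: reweighting.** Let $\mathcal C_t$ be the span of the functions
$$
z\mapsto\gamma_j^t(z)H_i(z,v_j),\qquad j\in t,\ 0\le i\le d .
$$
Its dimension is at most $(d+1)^2$. Let $c_{l,t}\in\mathcal C_t$ minimize $\int\rho_t|x_l-c_{l,t}|\,dz$. Linear programming duality gives a function $\alpha_{l,t}$ with $|\alpha_{l,t}|\le1$ such that
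$$
\int\rho_t\alpha_{l,t}h\,dz=0\quad(h\in\mathcal C_t),\qquad\int\rho_t\alpha_{l,t}x_l\,dz=\int\rho_t|x_l-c_{l,t}|\,dz.\tag{3}
$$
Define
$$
u_l(z,v)=\sum_{j=1}^L\mathrm E_{\mathbf v}\Big[\sum_t\rho_t(z)\alpha_{l,t}(z)\gamma_j^t(z)\ \Big|\ v_j=v\Big].
$$
By (2), $|u_l|\le1$. By the first part of (3), $\int H_iu_l\,dz=0$ for $0\le i\le d$. For any function $h(z,v)$,
$$
\int h\,u_l\,dv=\mathrm E_{\mathbf v}\sum_t\rho_t(z)\alpha_{l,t}(z)\sum_j\gamma_j^t(z)h(z,v_j).\tag{4}
$$
Taking $h=F_i$ gives $|\int F_iu_l\,dv|\le\mathrm E_{\mathbf v}|\bar F_i(z)|\le L^{-1/2}\le\delta/2$. Thus $u_l$ is hidden as required.

**Step 4: most digits survive.** By (4) with $h=1$, and then (3),
$$
\sum_l\iint u_lx_l=\mathrm E_{\mathbf v}\int\sum_t\rho_t(z)\sum_l|x_l(z)-c_{l,t}(z)|\,dz.\tag{5}
$$
Fix $\mathbf v$. As $z$ varies, the vector $(c_{l,t}(z))_{l\le k}$ stays in a subspace $V_t$ of dimension at most $(d+1)^2$. Let $\Sigma$ contain the sign vectors of all the spaces $V_t+\mathbb R(1,\dots,1)$. With $D=(d+1)^2+1$,
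$$
\log|\Sigma|\le(d+1)\log L+D\log(ek/D).
$$
For any real $y$, its value clipped to $[-1,1]$ equals $\frac12\int_{-1}^1\operatorname{sgn}(y-w)\,dw$. Hence
$$
|x_l-y|\ge1-\tfrac12\int_{-1}^1x_l\operatorname{sgn}(y-w)\,dw .
$$
Summing over $l$ gives $\sum_l|x_l-c_{l,t}|\ge k-\max_{s\in\Sigma}x\cdot s$ for every $z$ and $t$. So (5) is at least
$$
k-\sqrt{2k\{(d+1)\log L+D\log(ek/D)\}},
$$
which is at least $63k/64$ when $C_0$ is large. ∎

**Proof of Theorem 1(a).** Put $d=4K$ and $\delta=\varepsilon/64$. Let $k$ be the least odd integer allowed by Lemma A.2, so that $k\le Ck_*$. Take $\Lambda\ge\max\{20K/\varepsilon^2,5n^2\}$ and
$$
\mu_1=\tfrac12+\tfrac14M,\qquad M(z,v)=\operatorname{sgn}\{x(z)\cdot x(v)\}.
$$
The kernel $M$ is the function in the Gap-Hamming problem (Chakrabarti and Regev, 2012). None of these choices depends on the plan.

*The kernel.* Products of digits diagonalize the integral operator $M$. Its nonzero eigenvalues are Fourier coefficients of the majority function. Constants have eigenvalue zero. Each $x_l$ with $l\le k$ has eigenvalue
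$$
\sigma=2^{1-k}\binom{k-1}{(k-1)/2}\ge(2k)^{-1/2},
$$
the probability that the other $k-1$ signs tie. Averaging first over $x_l$ bounds the absolute coefficient of any product containing $x_l$ by the same probability. The operator norm is therefore $\sigma$.

*The alternatives.* Run the plan on baseline answers. This fixes its $K$ tasks. For each $a$, take the test family that Lemma A.1 assigns to the tasks with $A\in S$. Apply Lemma A.2 as stated to obtain $u_l'$, and with $z$ and $v$ exchanged to obtain $u_l''$. Put $\alpha_l=\int u_l'\,dv$ and $\beta_l=\int u_l''\,dz$.

For some $l$, the nonnegative numbers $1-\langle\alpha_l,x_l\rangle$ and $1-\langle\beta_l,x_l\rangle$ sum to at most $1/32$. Then
$$
\|\alpha_l-x_l\|_2^2\le2(1-\langle\alpha_l,x_l\rangle)\le1/16,
$$
and likewise for $\beta_l$. It follows that $\langle\alpha_l,M\beta_l\rangle\ge\sigma-\sigma/4-\sigma/4=\sigma/2$. Relabel the selected functions $u_a',u_a'',\alpha_a,\beta_a$.

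For $\iota\in\{-1,1\}$ and $s\in\{-1,1\}^\Lambda$, set
$$
u(\cdot,\cdot,a)=s_a(u_a'+\iota u_a'')/4 .
$$
Under $\mathrm P^u$ the critical densities are $1+s_a\alpha_a/4$ and $1+\iota s_a\beta_a/4$. Consequently, for every $s$,
$$
\iota\big(\theta_1^*-\tfrac12\big)=\frac1{64\Lambda}\sum_a\langle\alpha_a,M\beta_a\rangle\ge\frac\sigma{128}.\tag{6}
$$

*The answers.* Lemma A.1 makes the baseline answers $\varepsilon$-accurate for tasks with $A\in S$. For a task with $A\notin S$, we can write $\mathrm E^\circ[eu\mid O_S]=\sum_as_a\xi_a(O_S)$ with $|\xi_a|\le1/\Lambda$, because $A$ is independent of $O_S$ and $|eu|\le1$. Draw $s$ uniformly. The right side of (1) then has mean at most $2/\Lambda$. By Markov's inequality, all $K$ answers are $\varepsilon$-accurate except with probability at most $2K/(\Lambda\varepsilon^2)\le0.1$.

*The sample.* We finish with the usual random-sign argument (for example, Robins et al., 2009). The $n$ sampled values of $A$ are distinct except with probability at most $n^2/(2\Lambda)\le0.1$. When they are distinct, the likelihood ratio $\prod_i\{1+u(Z_i,N_i,A_i)\}$ averages to one over $s$. For either $\iota$, the mixture law of the sample is thus within total variation $0.1$ of its baseline law.

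Give the plan the baseline answers. For some $\iota$, the event $\iota(\hat\theta-1/2)\le0$ has probability at least $0.5$ under the baseline, and hence at least $0.4$ under that mixture. There is then an $s$ for which all answers are accurate and this event has probability at least $0.3$. By (6), the risk is at least $0.3\,\sigma/128\ge c/\sqrt{k_*}$. ∎

### A.4 Proof of the Upper Bound in Theorem 1

Write $\|\cdot\|$ for the $L^2(\mathrm P_0)$ norm. For functions of $(Z,N,A)$ it is equivalent, up to absolute constants, to the norms under $\mathrm P_1$ and under the intervention. A task with $G\in S$ gives a group-specific regression with error at most $2\varepsilon$.

We first imitate regression on a binned variable by running a reversible Markov chain inside each bin.

**Lemma A.3.** *Let $J_1,\dots,J_L$ partition $[0,1]$ into sets of measure $1/L$, which may depend measurably on $a$. Let $|h(v,a)|\le1$ and $T\ge1$. With $2T+2$ tasks, one can estimate all the functions $\mathrm E_0[h(N,A)\mid N\in J_j,A]$, each with error in $\|\cdot\|$ at most*
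$$
\Delta_L=2(255/256)^T+3TL^2\varepsilon .
$$
*The same holds with $Z$ and $N$ exchanged.*

*Proof.* Condition on $A=a$ in group 0. The densities of $Z$ given $N$ and of $N$ given $Z$ lie in $[1/4,4]$. Let $I_1,\dots,I_L$ partition $[0,1]$ into equal intervals, and let $B=\bigcup_jI_j\times J_j$. Define
$$
Uh=\tfrac L4\,\mathrm E_0[\mathbf 1_B\,h(N)\mid Z],\qquad U'g=\tfrac L4\,\mathrm E_0[\mathbf 1_B\,g(Z)\mid N].
$$
These operators preserve positivity, are adjoint, and satisfy $U1\le1$ and $U'1\le1$. By Jensen's inequality they are $L^2$ contractions.

The kernel of $Q=U'U$ vanishes between different bins and is at least $L/256$ on each $J_j\times J_j$. Hence
$$
\mathcal Mh=Qh+(1-Q1)h
$$
defines a self-adjoint Markov operator that preserves the conditional mean on each bin. From any point of $J_j$, its transition law dominates $1/256$ times the uniform law on $J_j$. Each application therefore shrinks the oscillation on that bin by the factor $255/256$. So $\mathcal M^Th$ is within $2(255/256)^T$ of the bin mean.

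Two tasks compute $Q$ applied to any function bounded by one. Clipping after each, the error is at most $L\varepsilon$. Compute $Q1$ once and then iterate $\mathcal M$, clipping each iterate to $[-1,1]$. Since $\mathcal M$ is an $L^2$ contraction, the final error is at most $2TL\varepsilon$. Report the Lebesgue average of the last iterate on $J_j$. By Cauchy–Schwarz, this multiplies that error by at most $\sqrt{2L}$. ∎

From now on, let $T$ be the least integer with $(255/256)^T\le k_*^{-2}$, so that $T\le C\log k_*$. The hypothesis $K\le\varepsilon^{-1/12}$ gives $k_*\le C\varepsilon^{-1/6}$. For a measurable function $\phi(z,a)\in\{-1,1\}$, write $m_\phi(A)=\mathrm E_0[\phi(Z,A)\mid A]$.

**Lemma A.4.** *Suppose $K\le\varepsilon^{-1/12}$. Each of the following can be done with error at most $C/k_*$ in $\|\cdot\|$ for every mean.*

*(i) For $q\le K$, estimate any $q^2$ means $m_\phi$ with $CqT$ tasks.*

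*(ii) For $b=\lfloor\frac18\log_2(1/\varepsilon)\rfloor$, estimate any $b$ means $m_\phi$ with $CT$ tasks.*

*Proof.* (i) Index the functions as $\phi_{ij}$ with $i,j\le q$, and split $[0,1]$ into equal intervals $J_1,\dots,J_q$. Use $2q$ tasks to estimate
$$
\pi_j=\mathrm P_0(N\in J_j\mid Z,A)\in\big[\tfrac1{4q},\tfrac4q\big],\qquad\bar\pi_j=\mathrm P_0(N\in J_j\mid A)\in\big[\tfrac1{2q},\tfrac2q\big],
$$
clipping to these ranges. The function $f_i=\sum_j\mathbf 1(N\in J_j)\phi_{ij}/(4q\pi_j)$ satisfies
$$
\mathrm E_0[f_i\,\mathbf 1(N\in J_j)\mid A]=m_{\phi_{ij}}/(4q).
$$
Its plug-in version $\hat f_i$ has $|\hat f_i|\le1$ and $\|\hat f_i-f_i\|\le8q^2\varepsilon$. Regress $\hat f_i$ on $(N,A)$ in group 0, and call the clipped answer $h_i$. Then
$$
\big\|4q\bar\pi_j\,\mathrm E_0[h_i\mid N\in J_j,A]-m_{\phi_{ij}}\big\|\le40q^3\varepsilon .
$$
Apply Lemma A.3 once for each $i$, and substitute the estimates of $\bar\pi_j$. The total error is at most $8\Delta_q+48q^3\varepsilon\le C/k_*$.

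(ii) For each $a$, the $b$ functions split $[0,1]$ into at most $2^b$ cells on which they are all constant. Let $L=2^b\lceil k_*\rceil$. Order the points first by cell and then by position, and cut this ordering into $2L$ bins of equal measure. At most $2^b$ bins meet more than one cell. Let $w_j(a)\in[1/(4L),1/L]$ be the probability of bin $j$ under $\lambda_0^Z$.

Join each bin $j\ge2$ to bin $\lfloor j/2\rfloor$. This tree has maximum degree three, so its edges split into three matchings. Extend each matching to a pairing of all the bins. For each pairing, apply Lemma A.3 to $Z$, with the pairs as the $L$ sets and with $h$ indicating the first bin of each pair.

For every tree edge, this estimates $w_j/(w_j+w_{j'})\in[1/5,4/5]$. Clipping and taking logits estimates $\log(w_j/w_{j'})$ with error $C\Delta_L$. The tree has depth at most $\log_2(2L)\le Ck_*$. Summing along paths therefore estimates each $\ell_j=\log(w_j/w_1)$ with error at most
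$$
Ck_*\Delta_L\le C\big(k_*^{-1}+k_*T\varepsilon^{5/12}\big)\le C/k_*,
$$
where we used $L\le C\varepsilon^{-7/24}$.

Clip $\hat\ell_j$ to $[-\log4,\log4]$ and set $\hat w_j=e^{\hat\ell_j}/\sum_ie^{\hat\ell_i}$. Then $\sum_j|\hat w_j-w_j|\le CL^{-1}\sum_j|\hat\ell_j-\ell_j|$, which has norm at most $C/k_*$. Estimate $m_\phi$ by weighting the Lebesgue bin averages of $\phi$ with $\hat w_j$. The bins that meet several cells add an error of at most $2^{b+1}/L\le2/k_*$. ∎

**Proof of Theorem 1(b).** If $K$ is below a large constant, the hypothesis bounds $k_*$ and the claim is trivial. Otherwise $b\ge1$. Since $\log k_*\le2\log K+\log\{1+\log(1/\varepsilon)\}$, the hypothesis also makes $K$ a large multiple of $T$.

Reserve two tasks. The rest suffice for Lemma A.4(i), or for $q$ uses of Lemma A.4(ii), with an integer $q$ satisfying $cK/T\le q\le K$. We can thus estimate $k=\max\{q^2,qb\}$ means, where
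$$
ck_*/T^2\le k\le k_* .
$$

Use the first task to obtain $\hat\mu\in[0,1]$ with $\|\hat\mu-\mu_1\|\le C\varepsilon$. For each $a$, decompose it by the greedy argument of Frieze and Kannan (1999), as follows. Start with the residual $\varrho=\hat\mu(\cdot,\cdot,a)$. Whenever two dyadic step functions $\phi(z),\psi(v)$ with values $\pm1$ satisfy $\iint\varrho\phi\psi>k^{-1/2}$, subtract $k^{-1/2}\phi\psi$ from $\varrho$. Choosing the first such pair in a fixed enumeration keeps the construction measurable in $a$.

Each subtraction lowers $\iint\varrho^2$ by more than $1/k$, so the process stops within $k$ steps. Padding with terms that have $\psi_l=0$, we obtain
$$
\hat\mu=k^{-1/2}\sum_{l=1}^k\phi_l(z,a)\psi_l(v,a)+\varrho .
$$
By approximation and bilinearity, $|\iint\varrho\phi\psi|\le k^{-1/2}$ for all $\phi,\psi$ bounded by one. The critical densities are at most 2, so
$$
\Big|\theta_1^*-k^{-1/2}\sum_l\mathrm E_1[m_{\phi_l}(A)\psi_l(N,A)]\Big|\le C\varepsilon+4k^{-1/2}.
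$$
Estimate the $k$ means and clip them to $[-1,1]$. Use the last task for the group 1 mean of $k^{-1}\sum_l\hat m_{\phi_l}\psi_l$, and multiply the answer by $\sqrt k$. The total error is at most
$$
C\big(k^{-1/2}+\sqrt k/k_*+\sqrt k\,\varepsilon\big)\le Ck^{-1/2}\le C\log k_*/\sqrt{k_*}.\qquad∎
$$

### A.5 Proof of Theorem 2

Fix a test family of size $d$. Let $\mathcal U$ be the linear space of marginals $\int u\,dv$ of bounded $0$-hidden functions $u$ with $\int u\,dz=0$.

**Lemma A.5.** *There is a set $B\subseteq[0,1]$ of positive measure such that the $L^2$ closure of $\mathcal U$ contains a subspace of finite codimension in $L^2(B)$.*

*Proof.* Write $\xi(z,v)=(1,F_1,\dots,F_d)(z,v)$. For fixed $z$, let $V_z$ be the smallest subspace containing $\xi(z,v)$ for almost every $v$. It contains $\int\xi\,dv=(1,0,\dots,0)$. For uniform $v$, the vector $\xi(z,v)$ falls outside any given proper subspace of $V_z$ with positive probability. So for independent uniform $\mathbf v=(v_1,\dots,v_{d+1})$, the vectors $\xi(z,v_j)$ span $V_z$ with positive probability.

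It follows that the equations
$$
\sum_j\gamma_j=1,\qquad\sum_j\gamma_jF_i(z,v_j)=0\quad(1\le i\le d)\tag{7}
$$
are solvable on a set of $(z,\mathbf v)$ of positive measure. The minimum-norm solution $\gamma(z,\mathbf v)$ is measurable. Choose a subset $E$ of positive measure on which it is bounded, and set $\gamma=0$ elsewhere.

Let $E_{\mathbf v}=\{z:(z,\mathbf v)\in E\}$. Let $\Pi_{\mathbf v}$ be the orthogonal projection onto the functions that vanish outside $E_{\mathbf v}$ and are orthogonal to
$$
\gamma_j(\cdot,\mathbf v)H_i(\cdot,v_j),\qquad1\le j\le d+1,\ 0\le i\le d .
$$
For bounded $\phi$, the function $\Pi_{\mathbf v}\phi$ equals $\mathbf 1_{E_{\mathbf v}}\phi$ minus a linear combination of these bounded functions. The coefficients come from the pseudoinverse of their Gram matrix and are measurable in $\mathbf v$.

Take $g\in\mathcal U^\perp$ and a bounded $\phi$, and define the bounded functions
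$$
\alpha(z,\mathbf v)=\frac{\langle g,\Pi_{\mathbf v}\phi\rangle\,\Pi_{\mathbf v}\phi(z)}{1+\|\Pi_{\mathbf v}\phi\|_\infty},\qquad u(z,v)=\sum_j\mathrm E_{\mathbf v}[\alpha(z,\mathbf v)\gamma_j(z,\mathbf v)\mid v_j=v].
$$
Orthogonality gives $\int H_iu\,dz=0$ for $0\le i\le d$. Equations (7) give $\int F_iu\,dv=0$ and $\int u\,dv=\mathrm E_{\mathbf v}\alpha$. Thus $\mathrm E_{\mathbf v}\alpha\in\mathcal U$, and
$$
0=\langle g,\mathrm E_{\mathbf v}\alpha\rangle=\mathrm E_{\mathbf v}\frac{\langle g,\Pi_{\mathbf v}\phi\rangle^2}{1+\|\Pi_{\mathbf v}\phi\|_\infty}.
$$
Hence $\langle g,\Pi_{\mathbf v}\phi\rangle=0$ for almost every $\mathbf v$.

Let $g$ and $\phi$ range over countable dense subsets of $\mathcal U^\perp$ and $L^2[0,1]$. There is one $\mathbf v$ for which all these equalities hold and $E_{\mathbf v}$ has positive measure. The range of $\Pi_{\mathbf v}$ is then orthogonal to $\mathcal U^\perp$, so it lies in the closure of $\mathcal U$. Take $B=E_{\mathbf v}$. ∎

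**Proof of Theorem 2.** Use the baseline with $\Lambda=1$ and the stated $\mu_1$. This function lies in $[1/4,3/4]$ and has $\iint\mu_1=1/2$ by symmetry. Since $A$ is constant, we may assume $A\in S$ in every task.

Run the plan on baseline answers. Append three tasks: the regression of $Y$ on $G$, the mean of $\int\mu_1(Z,v)\,dv$, and the mean of $\int\mu_1(z,N)\,dz$. Take the test family given by Lemma A.1. Let $\mathcal U$ and $B$ be as in Lemma A.5, and let $\mathcal U'$ and $B'$ be their counterparts with $z$ and $v$ exchanged.

Suppose that $\iint\mu_1(z,v)\alpha(z)\beta(v)=0$ for all $\alpha\in\mathcal U$ and $\beta\in\mathcal U'$. By Lemma A.5, the operator with kernel $\mu_1$ on $B\times B'$ would have finite rank, say $m$. The determinant of $(\mu_1(z_i,v_j))_{i,j\le m+1}$ would then vanish for almost all choices of $z_i\in B$ and $v_j\in B'$. However,
$$
\mu_1(z,v)=\frac{e^z}{e^z+e^{1-v}},
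$$
so this is a Cauchy matrix with rescaled rows. It is nonsingular whenever the $z_i$ are distinct and the $v_j$ are distinct, a contradiction.

We can therefore choose $\alpha\in\mathcal U$ and $\beta\in\mathcal U'$ with $\iint\mu_1\alpha\beta>0$. Let $u'$ and $u''$ be the corresponding hidden functions. Let $\mathrm P^\pm$ be $\mathrm P^u$ with $u=\eta(u'\pm u'')$, where $\eta>0$ is small enough that $|u|\le1/2$.

By Lemma A.1, every baseline answer is exact under both laws, so the plan selects the same tasks and receives the same answers. The first appended task gives $\theta_1=1/2$ and $\theta_0=1/4$. The other two give $\iint\mu_1\alpha=\iint\mu_1\beta=0$. Hence
$$
\theta_1^*(\mathrm P^\pm)=\iint\mu_1\,(1+\eta\alpha)(1\pm\eta\beta)=\tfrac12\pm\eta^2\iint\mu_1\alpha\beta .\qquad∎
$$
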